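# Identification and univariate minimax rates for additive distribution functions under dependent censoring with an unknown copula and two excluded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under independent right censoring, an additive regression function can be estimated at the univariate rate. We show that independence can be dropped when the conditional distribution function is additive. The copula of the lifetime and the censoring time is left unspecified. We require instead two continuous covariates that affect the lifetime, but neither the law of the censoring time nor the copula. Given sufficient follow-up, the whole conditional law of the lifetime is then identified. Under smoothness, positivity and non-degeneracy conditions, a convex program estimates it at the minimax rate $(\log n/n)^{s/(2s+1)}$, $s\ge2$, uniformly in time and in the covariates. For the kernel-smoothed components of the two covariates, and under further regularity, we obtain an exact minimax law of the logarithm and simultaneous 100% confidence bands. The constant is the one that would apply if the copula were known.

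## 1. Introduction

Let $Y$ be a lifetime, $C$ a censoring time and $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, a vector of covariates. The data are $n$ independent copies $(Z_i,\delta_i,\mathbf X_i)$ of $(Z,\delta,\mathbf X)$, where $Z=\min\{Y,C\}$ and $\delta=\mathbb 1_{\{Y\le C\}}$. The aim is to estimate the regression functions $m_\psi(\mathbf x)=\mathbb E(\psi(Y)\mid\mathbf X=\mathbf x)$. Debbarh and Viallon [5] took $m_\psi$ to be additive for all $\psi$ in a given class, and found the exact, univariate, rate of uniform convergence of a marginal integration estimator. For the class of indicators of half-lines, their model reads

$$F(t|\mathbf x):=\mathbb P(Y\le t\mid\mathbf X=\mathbf x)=\sum_{\ell=1}^dF_\ell(t,x_\ell).\tag{1.1}$$

This is the model studied here. It holds, for instance, when $Y$ is drawn from a fixed mixture of $d$ laws, each depending on one covariate.

The estimator of [5] relies on inverse Kaplan–Meier weights, and so on the independence of $Y$ and $C$. The usual alternative, due to Beran [2], is independence given $\mathbf X$. Both fail when frailer subjects are more likely to drop out, and the law of $Y$ is then in general not identified [19]. The known remedies restrict either the dependence or both margins. The copula is known in [20] and parametric in [4, 7]. With covariates excluded from one margin, an Archimedean copula can be identified [10, 18]. A nonparametric dependence is allowed in the identification results of [1, 9, 13, 14], which impose proportional hazards or transformation models on both times. The closest work is that of Shih, Lo and Wilke [16]. They leave the margins and the copula unspecified, and assume that two continuous covariates act on the margin of $Y$ only. They note that this model is not identified, and show that the ratio of the two partial effects is.

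We add (1.1) to the model of [16]. Additivity, normally used against the curse of dimensionality, then does three things.

- It identifies $F$ itself, provided that follow-up is sufficient and that both covariates are active (Theorem 3.1). The model stays nonparametric in the copula and in both margins.
- It gives the same minimax rate as independent censoring (Theorem 3.2). This needs a known bounded support, positivity, smoothness, and an effect of both covariates at every time.
- For the smoothed components of these two covariates, under further regularity, it gives the same exact constant as a known copula (Theorem 3.3).

Our starting point is a differential identity of the type used in [14, 15]. That additivity determines an unknown link up to an affine map is classical; see [11]. The main difficulty is to make this stable up to both ends of the support, where the covariate effects vanish and where the affine map is fixed.

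## 2. Hypotheses-Notations

We take $\mathbf X\in[0,1]^d$ with density $f$, and write $\mathbf X=(X_1,X_2,\mathbf X')$. The conditional laws of $Y$ are continuous with support $[0,1]$, so that the rank $U=F(Y|\mathbf X)$ is uniform and independent of $\mathbf X$. A dot denotes $\partial/\partial t$, and $\partial_k=\partial/\partial x_k$. Independence is replaced by the following hypothesis.

$(C.1)$ The law of $C$ given $(U,\mathbf X)$ depends only on $(U,\mathbf X')$. The function $w(v,t,\mathbf x')=\mathbb P(C\ge t\mid U=v,\mathbf X'=\mathbf x')$ is continuous on $(0,1)^2\times[0,1]^{d-2}$.

**Remark 2.1.** *In other words, the conditional margin of $C$ and the conditional copula of $(Y,C)$ do not involve $(x_1,x_2)$. Both may depend on $\mathbf x'$. Independence of $C$ and $(Y,\mathbf X)$ is the case where $w$ depends on $t$ alone.*

Set $W(t,\mathbf x)=w(F(t|\mathbf x),t,\mathbf x')$. The law of the data is determined by $f$, by $H(t|\mathbf x)=\mathbb P(Z\ge t\mid\mathbf X=\mathbf x)$, and by the conditional subdensity $p$ of the uncensored observations. We have

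$$H(t|\mathbf x)=\int_{F(t|\mathbf x)}^1w(v,t,\mathbf x')\,dv,\qquad p=W\dot F.\tag{2.1}$$

Hence $\partial_kH=-W\partial_kF$ for $k=1,2$, and $W$ can be eliminated:

$$\dot F\,\partial_kH+p\,\partial_kF=0,\qquad k=1,2.\tag{2.2}$$

Put $\tau(t)=t(1-t)$ and $y=\log\{t/(1-t)\}$, so that $dy=dt/\tau$. Functions of time will be read on either scale. Fix $s\ge2$. Let $\mathcal A$ be the space of functions $a(t,\mathbf x)$ that are additive in $\mathbf x$, twice continuously differentiable in $t\in[0,1]$, and have $\|a\|<\infty$. Here $\|a\|$ is the supremum of the Hölder norms of order $s$ of the maps $x_\ell\mapsto\partial_t^ja(t,\mathbf x)$, over $j\le2$, $\ell$ and the remaining variables. For integer $s$, order $s$ means a Lipschitz derivative of order $s-1$. A *candidate* is a function $\tilde F=t+\tau\tilde a$ with $\tilde a\in\mathcal A$.

For $L\ge1$, let $\mathcal P_L$ be the set of triples $(F,w,f)$ that satisfy $(C.1)$ and the following hypotheses.

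$(C.2)$ $F=t+\tau a$ with $a\in\mathcal A$, $\|a\|\le L$ and $\dot F\ge1/L$.

$(C.3)$ $\sup_{\mathbf x}|\partial_ka(t,\mathbf x)|\ge1/L$ for every $t$ and for $k=1,2$.

$(C.4)$ $f\ge1/L$, and $f$ has Hölder norm at most $L$, of a fixed order $s'>sd$.

$(\mathbf A)$ $W\ge1/L$, and $\mathbb P(C\le t\mid\mathbf X)\le Lt$. The first derivatives of $W$ in $(y,\mathbf x)$ are bounded by $L$ and $L$-Lipschitz.

**Remark 2.2.** *The design condition $(C.4)$ is essentially that of [5]. The bound on $W$ expresses sufficient follow-up. The smoothness asked of $W$ does not grow with $s$ or $d$, and the use of $y$ allows tail dependence. Suppose that $C$ has a smooth positive density on $[0,1]$ and that $\mathbb P(C>1)>0$. Then $(\mathbf A)$ holds, for some $L$, with the Frank copulas, the Clayton copulas with positive parameter, and the Gaussian copulas with correlation in $[0,1)$.*

Set $h=(\log n/n)^{1/(2s+1)}$ and $\epsilon=h^s=\{\log n/(nh)\}^{1/2}$. Let $K$ be a $C^\infty$ kernel supported in $[-1,1]$ whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish. Put $K_u(v)=h^{-1}K((v-u)/h)$. When $u$ is within $h$ of $0$ or $1$, we use a one-sided kernel of the same order instead. Let $\mathcal U_n$ be the set of multiples of $h/\log n$ in $[0,1]$.

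Let $\hat f$ be the projection estimator of $f$ on piecewise polynomials of degree less than $s'$, on cubes with side of order $(\log n/n)^{1/(2s'+d)}$. Taylor's formula and Inequality A.1, applied to each coefficient, show that with probability $1-O(n^{-2})$,

$$\|\hat f-f\|_\infty=O\big((\log n/n)^{s'/(2s'+d)}\big)=O(\epsilon/\log n).\tag{2.3}$$

If $f$ is known and continuous, one may take $\hat f=f$ and keep only the upper and lower bounds in $(C.4)$.

We now turn (2.2) into moment conditions. Let $k\in\{1,2\}$, and let $g(t,\mathbf x)$ be $C^1$ in $x_k$ and vanish for $x_k\in\{0,1\}$. With $\iota(t)=\mathbb 1_{\{Z\ge t\}}-\mathbb 1_{\{t\le1/2\}}$, set

$$\xi_k(g,\tilde F)=\delta\,(g\,\partial_k\tilde F)(Z,\mathbf X)-\int_0^1\partial_k(g\dot{\tilde F})(t,\mathbf X)\,\iota(t)\,dt,\qquad T_k(g,\tilde F)=\frac1n\sum_{i=1}^n\frac{\xi_{k,i}(g,\tilde F)}{\hat f(\mathbf X_i)}.$$

An integration by parts in $x_k$ and (2.1) give

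$$\mathcal L_k(g,\tilde F):=\mathbb E\frac{\xi_k(g,\tilde F)}{f(\mathbf X)}=\iint gW\big(\dot F\,\partial_k\tilde F-\dot{\tilde F}\,\partial_kF\big)\,dt\,d\mathbf x.\tag{2.4}$$

This is linear in $\tilde F$ and vanishes at $\tilde F=F$, whatever the copula.

A *test* is an index $k\in\{1,2\}$ together with a function

$$g=\tau(t)^{-1}\mathbb 1_J(t)\,\beta(\mathbf x),\qquad\beta=2^{-|\nu|}\mathbf x^\nu\,x_k(1-x_k)\,\varphi(\mathbf x).$$

Here $\mathbf x^\nu$ is a monomial of degree $|\nu|\le\log n$. The factor $\varphi$ is either the constant $\log n$, or $K_u(x_\ell)$ with $\ell\ne k$ and $u\in\mathcal U_n$. The interval $J$ has length $|J|\le1$ on the $y$-scale. A *grid test* is one for which the ends of $J$, on that scale, lie in $n^{-1}\mathbb Z\cap[-\log n,\log n]$. Put $\tau_J=\sup_J\tau$ and $\varrho_J=(|J|\tau_J)^{1/2}+\epsilon$, and define the convex criterion

$$Q_n(\tilde F)=\|\tilde a\|+\max_{\text{grid tests}}\frac{|T_k(g,\tilde F)|}{\epsilon\,\varrho_J}.$$

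Our estimator $\hat F$ is any candidate with $Q_n(\hat F)\le\inf Q_n+1$, and $\hat m_\psi(\mathbf x)=\int\psi(t)\,\hat F(dt|\mathbf x)$. It involves no estimate of the copula and does not depend on $L$. Probabilities are outer probabilities where necessary.

For the exact constant we need one more hypothesis.

$(E)$ $w$ is $C^2$ on $(0,1)^2\times[0,1]^{d-2}$. The censored subdensity $p_0=-\dot H-p$ exists, and is continuous and positive for $0<t<1$. Moreover, $\partial_2F\ne0$ almost everywhere.

Let $w_v,w_t$ be the partial derivatives of $w$ at $(F(t|\mathbf x),t,\mathbf x')$. If $F$ is perturbed in the direction $\alpha(t)$ while $w$ is kept fixed, then $p$ and $p_0$ move in the directions $W\dot\alpha+\dot Fw_v\alpha$ and $w_t\alpha$. The corresponding Fisher information at $x_1=u$ is

$$\mathcal I_u(\alp) =\iint\left\{\frac{(W\dot\alpha+\dot Fw_v\alpha)^2}{p}+\frac{(w_t\alpha)^2}{p_0}\right\}f\;dt\,d\mathbf x_{-1},\tag{2.5}$$

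where $\mathbf x_{-\ell}$ denotes $\mathbf x$ without its $\ell$-th coordinate. Fix a compact interval $\mathcal C\subset(0,1)$ with non-empty interior, and set

$$\sigma^2=\|K\|_2^2\,\sup\big\{\alpha(t)^2:\ t\in(0,1),\ u\in\mathcal C,\ \alpha\in C_c^\infty(0,1),\ \mathcal I_u(\alpha)\le1\big\}.\tag{2.6}$$

Finally, $\eta_F(t,u)=\int K_u(x_1)F(t|\mathbf x)\,d\mathbf x$ is the smoothed first component of $F$, and $r_n=\{2|\log h|/(nh)\}^{1/2}$.

## 3. Main results

Call $(F,w)$ *regular* if (1.1) and $(C.1)$ hold, and $F$ is $C^2$ with $\dot F>0$ on $(0,1)\times[0,1]^d$. Two pairs are *equivalent* if they give the same law to the data.

**Theorem 3.1.** *Let $d=2$ and $f>0$. Let $(F,w)$ be regular, with $W>0$ for $0<t<\omega$, where $\omega\le1$.*

*(i) Suppose that the times $t$ at which $F(t|\cdot)$ depends on both $x_1$ and $x_2$ are dense in $(0,\omega)$. Then every equivalent regular pair $(\tilde F,\tilde w)$ has $\tilde F=cF$ on $(0,\omega)$ for a constant $c$. We have $c=1$ if $\omega=1$, or if both $W$ and $\tilde W$ tend to $1$ as $t\to0$.*

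*(ii) Let $\omega=1$, and let $\mathcal V$ be the set of values taken by $F$ at points where $\partial_1F\,\partial_2F\ne0$. If $\mathcal V$ is dense in $(0,1)$, then every equivalent regular pair has $\tilde F=F$. If it is not, and $w$ is $C^1$ with $\partial_tw<0$ on $(0,1)^2$, then some equivalent regular pair has $\tilde F\ne F$.*

For $d>2$, the sufficiency statements apply conditionally on $\mathbf X'$. They use only the absence of an interaction between $x_1$ and $x_2$.

**Theorem 3.2.** *Let $d\ge2$ and $s\ge2$. For every $L$ there is an $A<\infty$ such that*

$$\sup_{\mathcal P_L}\ \mathbb P\left\{\sup_{0<t<1}\ \sup_{\mathbf x}\frac{|\hat F(t|\mathbf x)-F(t|\mathbf x)|}{\sqrt{t(1-t)}}>A\Big(\frac{\log n}n\Big)^{s/(2s+1)}\right\}=O(n^{-2}).$$

*In particular, $\sup_\psi\sup_{\mathbf x}|\hat m_\psi-m_\psi|=O(\epsilon)$ almost surely, where $\psi$ ranges over the functions of total variation at most $1$ on $[0,1]$.*

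*Conversely, for $L$ large enough there is a $c>0$ such that $\inf_{\check F}\sup_{\mathcal P_L}\mathbb P(\|\check F-F\|_\infty>c\epsilon)\to1$, the infimum being over all estimators. This lower bound holds even if $C$ is independent of $(Y,\mathbf X)$ and has a known law.*

The next result concerns an estimator $\hat\eta$ and a half-width $\hat r$ that are constructed in Section 4, with a tuning constant $\lambda$.

**Theorem 3.3.** *Let $(F,w,f)\in\mathcal P_L$ satisfy $(E)$. Then $0<\sigma<\infty$, and the following hold.*

*(i) There is a $\lambda_0(L)$ with the following property. Let $\lambda\ge\lambda_0(L)$, and let $F_n\to F$ uniformly, with $(F_n,w,f)\in\mathcal P_L$. For every $c>1$,*

$$\mathbb P_{F_n}\big\{|\hat\eta-\eta_{F_n}|\le\hat r\le c\,\sigma r_n\ \text{ on }[0,1]\times\mathcal C\big\}\to1.$$

*(ii) For every $0<c<1$ there are a constant $L'$ and finite sets $\mathcal N_n$ of functions $F_n$ such that*

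$$\inf_{\check\eta}\max_{F_n\in\mathcal N_n}\mathbb P_{F_n}\Big\{\sup_{[0,1]\times\mathcal C}|\check\eta-\eta_{F_n}|>c\,\sigma r_n\Big\}\to1.$$

*Here $(F_n,w,f)\in\mathcal P_{L'}$, the differences $F_n-F$ depend only on $(t,x_1)$ and tend to $0$ uniformly, and the estimators $\check\eta$ may use $F$, $w$ and $f$.*

So $\sigma$ is the exact local minimax constant. Knowing the copula, the censoring law and the other components would not lower it.

The proofs are in Section 5. For Theorem 3.2, an exponential bound shows that $\hat F-F$ solves (2.2) approximately, in a weak sense. The only exact additive solutions are the affine functions of $F$. A compactness argument, in the style of [17], turns this rigidity into a uniform bound. It works up to the ends of the support because the noise there has size $\tau^{1/2}$, strictly between the sizes $1$ and $\tau$ of the two exact solutions.

### 3.1. Extensions

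Theorem 3.3 holds with $x_1$ and $x_2$ exchanged. Its proof also covers any further covariate on which $w$ does not depend.

Equation (2.2) is unchanged when $F$ is replaced by $\mathsf g(F)$, for a smooth link $\mathsf g$ with positive derivative. If $\mathsf g(F)$ is additive instead of $F$, the proof of Theorem 3.1(i) therefore identifies $\mathsf g(F)$ up to an affine map. For additive hazards, $\mathsf g(v)=-\log(1-v)$, it identifies $F$ on $(0,\omega)$ among pairs with $W\to1$ as $t\to0$. We prove no rate for such links, nor for insufficient follow-up.

## 4. Application

We construct asymptotic 100% confidence bands, in the sense of [6], by inverting a family of tests, as in [8]. Consider triples $g=(g_0,g_1,g_2)$ with a single non-zero entry, of the form

$$g_0=b,\qquad g_1=\vartheta(t)\,b,\qquad\text{or}\qquad g_2=\vartheta(t)\,b\,x_2(1-x_2).$$

Here $b$ is a monomial in $\mathbf x_{-1}$, and $\vartheta$ runs through a countable dense subset of $C_c^\infty(0,1)$. Rescale these triples to have $C^1$ norm one and enumerate them. Let $\mathcal G_n$ consist of the linear combinations of the first $\lfloor\sqrt{\log n}\rfloor$ of them, and let $|g|_1$ be the $\ell_1$ norm of the coefficients. With $K_u=K_u(x_1)$ and $\phi_u(x_1)=\int_0^{x_1}(K_u-1)$, set

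$$R_u(g,\tilde F)=T_1(\phi_ug_1,\tilde F)+T_2(K_ug_2,\tilde F)+\frac1n\sum_{i=1}^n\frac{(K_ug_0)(\mathbf X_i)}{\hat f(\mathbf X_i)}-\int g_0\,d\mathbf x_{-1}.$$

Up to bounded terms, the summands of $R_u$ are $K_u(X_{i,1})S_{g,i}(\tilde F)/\hat f(\mathbf X_i)$, where

$$S_g(\tilde F)=g_0(\mathbf X)+\xi_2(g_2,\tilde F)-\int_0^1(g_1\dot{\tilde F})(t,\mathbf X)\,\iota(t)\,dt.$$

Put $\hat V_u(g,\tilde F)^2=(h/n)\sum_iK_u(X_{i,1})^2S_{g,i}(\tilde F)^2/\hat f(\mathbf X_i)^2$ and $\kappa_n=1/\log\log n$. Let $\mathcal S_n$ be the set of candidates with $Q_n(\tilde F)\le\lambda$ and

$$|R_u(g,\tilde F)|\le r_n\big\{\hat V_u(g,\tilde F)+\kappa_n|g|_1\big\}\qquad\text{for all }g\in\mathcal G_n,\ u\in\mathcal U_n\cap\mathcal C.\tag{4.1}$$

The band $\hat\eta(t,u)\pm\hat r(t,u)$ is the smallest closed interval containing $\{\eta_{\tilde F}(t,u):\tilde F\in\mathcal S_n\}$. It is $\{0\}$ if $\mathcal S_n$ is empty.

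**Remark 4.1.** *The coverage probability tends to one uniformly over $\mathcal P_L$, without $(E)$ (Lemma 5.4). To cover the unsmoothed component, the band must be widened by the usual bias bound, of order $Lh^s$.*

### Illustration: the cost of not assuming independence

Suppose that $C$ is in fact independent of $(Y,\mathbf X)$, with survival function $G$. Then (2.5) is the ordinary censored-data information,

$$\mathcal I_u(\alpha)=\iint\Big\{\frac{G\dot\alpha^2}{\dot F}+\frac{|\dot G|\alpha^2}{1-F}\Big\}f\,dt\,d\mathbf x_{-1}.$$

Under the hypotheses of Theorem 3.3, the maximal width of our band is therefore, to first order, the smallest that could be guaranteed by assuming independence.

Whatever the dependence, the correct inverse weight $W=p/\dot F$ is identified together with $F$. Since conditional independence implies $W=H/(1-F)$, it becomes a refutable hypothesis.

## 5. Proofs

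### 5.1. Proof of Theorem 3.1

Equivalent regular pairs have the same continuous functions $H$ and $p$, and $p>0$ for $t<\omega$. Writing (2.2) for both pairs gives, with the $C^1$ function $c=\dot{\tilde F}/\dot F$,

$$\partial_k\tilde F=c\,\partial_kF\quad(k=1,2),\qquad\dot{\tilde F}=c\,\dot F.\tag{5.1}$$

(i) Work on a time interval on which $\partial_1F(t|\mathbf x^0)\,\partial_2F(t|\mathbf x^0)\ne0$ for a fixed $\mathbf x^0$. By (1.1), such intervals cover a dense subset of $(0,\omega)$. On the line $x_1=x_1^0$, the function $c=\partial_1\tilde F/\partial_1F$ does not depend on $x_2$. Likewise it does not depend on $x_1$ on the line $x_2=x_2^0$. So it takes a single value $c_1(t)$ on both lines.

Since $\partial_kF$ and $\partial_k\tilde F$ depend only on $(t,x_k)$, we get $\partial_k\tilde F=c_1\partial_kF$ everywhere, that is, $\tilde F=c_1(t)F+c_0(t)$. Differentiating in $t$ gives $\dot c_1F+\dot c_0=(c-c_1)\dot F$. The right side vanishes on the first line, along which $F$ is not constant. Hence $\dot c_1=\dot c_0=0$, and $c=c_1$ for all $\mathbf x$.

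The gradient of $c$ thus vanishes on a dense set, so $c$ is constant. As $F$ and $\tilde F$ vanish at $t=0$, we have $\tilde F=cF$. If $\omega=1$, let $t\to1$. In the other case, use $c=W/\tilde W$ and let $t\to0$.

(ii) Each level set of $F$ is a graph over $[0,1]^2$, hence connected. By (5.1), $\tilde F=\chi(F)$ with $\chi\in C^2(0,1)$, and

$$0=\partial_1\partial_2\tilde F=\chi''(F)\,\partial_1F\,\partial_2F.$$

If $\mathcal V$ is dense, $\chi$ is affine, hence the identity.

Otherwise, take an interval $[v_1,v_2]\subset(0,1)\setminus\mathcal V$. Let $\chi$ be the identity plus a small, non-zero, smooth function supported in it. Then $\tilde F=\chi(F)$ is additive. Choose $t_0>0$ with $F(t_0|\cdot)<v_1$, and a smooth $\vartheta$ equal to $1$ for $t\le t_0/2$ and to $0$ for $t\ge t_0$. Define $\tilde w$ by

$$\tilde w(\chi(v),t)\,\chi'(v)=w(v,t)+\vartheta(t)\{\chi'(v)-1\}.$$

Then $\tilde w=1$ at $t=0$, and $\tilde w\ge0$ for $t\ge t_0$. Since $\partial_tw<0$, it is non-increasing in $t$ if the perturbation is small. So $(\tilde F,\tilde w)$ is a regular pair. By (2.1), $\tilde H-H=\vartheta\{F-\chi(F)\}$ and $\tilde p-p=\vartheta\{\chi'(F)-1\}\dot F$. Both vanish, because $F<v_1$ wherever $\vartheta\ne0$. $\square$

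### 5.2. Proof of Theorem 3.2

The lower bound is proved at the end of Section 5.3. Below, $\lesssim$ hides constants that are uniform over $n$ and $\mathcal P_L$.

#### 5.2.1. The stochastic part

Expand an additive function of $(t,\mathbf x)$ as $\sum_mc_me_m$, where $e_m$ runs through the distinct functions $\cos(\pi it)\cos(\pi jx_\ell)$. Put $\mu_m=\{(1+i)(1+j)\}^{3/2}$, so that $\sum1/\mu_m<\infty$. Let $|\tilde F|_*$ be the sum of the norms $(\sum\mu_mc_m^2)^{1/2}$ of the five functions

$$\dot{\tilde F},\qquad\partial_k\dot{\tilde F},\qquad\tau^{-1}\partial_k\tilde F\qquad(k=1,2).\tag{5.2}$$

It dominates their sup norms, up to a constant. For a candidate, these functions and their derivatives $\partial_t$, $\partial_\ell$, $\partial_t\partial_\ell$ are $O(1+\|\tilde a\|)$. Parseval's identity then bounds $\sum\mu_m^{4/3}c_m^2$, and so $|\tilde F|_*\lesssim1+\|\tilde a\|$. With the Arzelà–Ascoli theorem and Hölder's inequality, it also gives

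$$|\Delta_n|_*\to0\quad\text{whenever }\|\Delta_n/\tau\|=O(1)\text{ and }\Delta_n\to0\text{ pointwise}.\tag{5.3}$$

**Lemma 5.1.** *With probability $1-O(n^{-2})$, the following holds for every $\tilde F$ that is a candidate or a difference of two candidates. For all grid tests,*

$$|T_k(g,\tilde F)-\mathcal L_k(g,\tilde F)|\lesssim\epsilon\varrho_J|\tilde F|_*.$$

*The same bound, with $|g|_1$ in place of $\varrho_J$, holds for $\phi_ug_1$ $(k=1)$ and $K_ug_2$ $(k=2)$, where $g\in\mathcal G_n$ and $u\in\mathcal U_n\cap\mathcal C$.*

PROOF. For a grid test, $\xi_k(g,\tilde F)$ is a sum of three terms, each linear in one of the functions (5.2). If that function is replaced by one bounded by $1$, the term is bounded by

$$\Xi=(|\beta|+|\partial_k\beta|)(\mathbf X)\Big\{\delta\mathbb 1_J(Z)+\int_J|\iota|\,dy\Big\}.$$

By $(C.2)$ and $(\mathbf A)$, we have $\mathbb P(\iota(t)\ne0\mid\mathbf X)\lesssim\tau(t)$ and $\mathbb P(\delta=1,Z\in J\mid\mathbf X)\lesssim|J|\tau_J$. Therefore

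$$\Xi\lesssim1/h,\qquad\mathbb E\Xi\lesssim|J|\tau_J\log n,\qquad\mathbb E\Xi^2\lesssim|J|\tau_J/h.$$

Suppose first that $\hat f=f$. Each term contributes $\sum c_mN_m$ to $T_k-\mathcal L_k$, where $N_m$ is the centred sample mean obtained with $e_m$. Inequality A.1 with $q=\log n$ gives $\|N_m\|_q\lesssim\epsilon\varrho_J$. Now $|\sum c_mN_m|\le|\tilde F|_*N$ with $N=(\sum N_m^2/\mu_m)^{1/2}$, and $\|N\|_q\lesssim\epsilon\varrho_J$ by Minkowski's inequality. By Markov's inequality, $N\le e^6\|N\|_q$ outside an event of probability $n^{-6}$. There are $O(n^4)$ grid tests, so a union bound applies.

By (2.3), using $\hat f$ changes $T_k$ by at most a constant times $(\epsilon/\log n)|\tilde F|_*\,n^{-1}\sum\Xi_i$. Inequality A.1 gives $n^{-1}\sum\Xi_i\lesssim\varrho_J\log n$ for all grid tests, with the required probability.

For the second family, apply the same argument to the generators of $\mathcal G_n$, with envelope a constant times $1+|K_u(X_1)|$. $\square$

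Call $\Delta$ *$B$-admissible* if $\Delta/\tau\in\mathcal A$, $\|\Delta/\tau\|\le B$, and $|\mathcal L_k(g,\Delta)|\le B\epsilon\varrho_J$ for all tests, on or off the grid. On the event of Lemma 5.1,

$$Q_n(F)\le\lambda_0(L),\qquad\text{and}\qquad Q_n(\tilde F)\le\lambda\ \Longrightarrow\ \tilde F-F\text{ is }B(\lambda,L)\text{-admissible}.\tag{5.4}$$

For grid tests this follows from $\mathcal L_k(g,F)=0$. For any test, (2.4) gives $|\mathcal L_k(g,\Delta)|\lesssim\|\Delta/\tau\|\,|J|\tau_J\log n$. So the pieces of $J$ that have length at most $1/n$, or that lie in $\{|y|>\log n\}$, contribute $O(\log n/n)=O(\epsilon^2)$. This proves (5.4).

The upper bound of Theorem 3.2 follows from (5.4) and the next result. The statement on $\hat m_\psi$ then follows by integration by parts and the Borel–Cantelli lemma.

**Proposition 5.1.** *There is an $A=A(B,L)$ such that, for all $n\ge3$ and all triples in $\mathcal P_L$, every $B$-admissible $\Delta$ satisfies $|\Delta|\le A\epsilon\tau^{1/2}$.*

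#### 5.2.2. Two lemmas on rigidity and compactness

**Lemma 5.2.** *Let $\Phi(y,\mathbf x)$ be $C^1$ on $\mathbb R\times[0,1]^d$ and additive in $\mathbf x$, with $\partial_y\Phi>0$. Suppose that the interval $\Phi(\mathbb R,\mathbf x)$ does not depend on $\mathbf x$, and that $\Phi(y,\cdot)$ depends on both $x_1$ and $x_2$ for every $y$. Let $D$ be locally bounded and additive in $\mathbf x$ for almost every $y$. Suppose that*

$$\iint D\,(\partial_y\gamma\,\partial_k\Phi-\partial_k\gamma\,\partial_y\Phi)\,dy\,d\mathbf x=0\qquad\text{for }k=1,2\text{ and all }\gamma\in C_c^1(\mathbb R\times(0,1)^d).\tag{5.5}$$

*Then $D=c_1(\mathbf x')\Phi+c_0(\mathbf x')$ almost everywhere.*

PROOF. In the coordinates $(v,\mathbf x)$, with $v=\Phi(y,\mathbf x)$, equation (5.5) says that the weak derivatives of $D$ in $x_1$ and $x_2$ vanish. So $D=\chi(\Phi,\mathbf x')$ almost everywhere, for a locally bounded Borel function $\chi$. Fix $\mathbf x'$ and then $y$, both outside null sets, and write $\Phi=\Phi_1(x_1)+\Phi_2(x_2)$. The ranges $I_1,I_2$ of $\Phi_1,\Phi_2$ are intervals of positive length.

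Consider the set of $(v_1,v_1',v_2,v_2')\in I_1^2\times I_2^2$ at which

$$\chi(v_1+v_2)-\chi(v_1+v_2')-\chi(v_1'+v_2)+\chi(v_1'+v_2')\ne0.$$

By the additivity of $D$, its preimage in $[0,1]^4$ is null. A Lipschitz map of $\mathbb R^4$ sends null sets to null sets, so the set itself is null. Hence $\partial_{v_1}\partial_{v_2}\chi(v_1+v_2)=0$ as a distribution. That is, $\chi''=0$ in the interior of $I_1+I_2$.

Now take any level $v$. The solution $y(x_1,x_2)$ of $\Phi=v$ is continuous, and it is not constant because $\Phi(y,\cdot)$ never is. For every $y$ strictly between its extremes, $v$ is interior to the corresponding interval $I_1+I_2$. So $\chi''=0$ near every level, and $\chi$ is affine. $\square$

On the $y$-scale, (2.4) for a test is $\int_J\int\beta W(\dot F\partial_k\Delta-\partial_ka\,\partial_y\Delta)\,d\mathbf x\,dy$. Integrating by parts, for $J=[y_1,y_2]$,

$$\mathcal L_k(g,\Delta)=-\Big[\int\beta W\partial_ka\,\Delta\,d\mathbf x\Big]_{y_1}^{y_2}+\int_J\!\int\Delta\big\{\partial_y(\beta W\partial_ka)-\partial_k(\beta W\dot F)\big\}d\mathbf x\,dy.\tag{5.6}$$

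**Lemma 5.3.** *Let $\Delta_n$ be $B$-admissible for a sequence of triples in $\mathcal P_L$. Let $M_n\ge1$, and let $y_n$ satisfy $\tau(y_n)/\epsilon^2\to\infty$. Put*

$$\tau_n(y)=\frac{\tau(y+y_n)}{\tau(y_n)},\qquad D_n(y,\mathbf x)=\frac{\Delta_n(y+y_n,\mathbf x)}{M_n\epsilon\,\tau(y_n)^{1/2}},$$

*and suppose that $|D_n|\lesssim\tau_n^{1/2}$. Fix $\ell$, let $u_n\in\mathcal U_n$ tend to $u$, and put $\alpha_n(y)=\int K_{u_n}(x_\ell)D_n(y,\mathbf x)\,d\mathbf x$. Along a subsequence, and locally uniformly in $y$:*

*(a) $\int\Psi(\mathbf x)D_n(y,\mathbf x)\,d\mathbf x\to0$ for every integrable $\Psi$.*

*(b) $\alpha_n$ converges to a continuous function $\alpha$. If $\Psi_n(y,\mathbf x)$ converges locally uniformly to a continuous $\Psi$, then*

$$\int K_{u_n}(x_\ell)\Psi_nD_n\,d\mathbf x=\alpha_n(y)\int\Psi|_{x_\ell=u}\,d\mathbf x_{-\ell}+o(1).\tag{5.7}$$

*(c) If $M_n\to\infty$, then $\alpha=0$.*

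PROOF. *Limiting coefficients.* Shift all functions of time by $y_n$. By $(C.2)$, $(\mathbf A)$ and the Arzelà–Ascoli theorem, we may assume that $W$, $\dot F$, $\partial_ka$ and those of their derivatives that occur in (5.6) converge locally uniformly. We keep the same letters for the limits, which still satisfy $W,\dot F\ge1/L$ and $(C.3)$. We may also assume that $\tau_n\to\bar\tau$ and that one of three cases holds.

- If $y_n$ converges, let $\Phi$ be the limit of the shifted $F/\tau(y_n)$. Its range is a bounded interval, and $\bar\tau\to0$ at both ends.
- If $y_n\to-\infty$, define $\Phi$ in the same way. Then $\bar\tau=e^y$, and $\Phi$ is $e^y$ times a positive function of $\mathbf x$.
- If $y_n\to\infty$, let $\Phi$ be the limit of the shifted $(F-1)/\tau(y_n)$. Then $\bar\tau=e^{-y}$, and $\Phi$ is $e^{-y}$ times a negative function of $\mathbf x$.

In each case $\partial_y\Phi=\bar\tau\dot F$ and $\partial_k\Phi=\bar\tau\partial_ka$, and $\Phi$ satisfies the hypotheses of Lemma 5.2.

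Fix a monomial, and evaluate the shifted right side of (5.6) at $D_n$. By admissibility, uniformly over $J$ in a compact set, the result is

$$O(1/\log n)\quad\text{for }\varphi=1,\qquad\quad O\big(M_n^{-1}|J|^{1/2}\big)+o(1)\quad\text{for }\varphi=K_{u_n}(x_\ell).\tag{5.8}$$

*Proof of (a).* Let $D$ be a local weak-$*$ limit of $D_n$. It is additive, and $|D|\lesssim\bar\tau^{1/2}$. A function $\vartheta\in C_c^1(\mathbb R)$ is an integral, against a finite signed measure, of indicators of intervals of length at most one. The first bound in (5.8) therefore gives

$$\iint D\{\partial_y(gW\partial_ka)-\partial_k(gW\dot F)\}\,dy\,d\mathbf x=0$$

for $g=\vartheta(y)b(\mathbf x)x_k(1-x_k)$ and every polynomial $b$. By $C^1$ approximation this extends to $g=\gamma\bar\tau/W$, which is (5.5). Hence $D=c_1(\mathbf x')\Phi+c_0(\mathbf x')$. In each of the three cases, the bound $|D|\lesssim\bar\tau^{1/2}$ as $y\to\pm\infty$ forces $c_0=c_1=0$.

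We now pass to fixed times. For $\varphi=1$, consider the function of $y$ inside the square brackets of (5.6), evaluated at $D_n$. By (5.8), its increment over $J$ is $O(|J|)+o(1)$. It tends to zero weakly, hence locally uniformly. Let $y_n'\to y'$, and let $D^0$ be a weak-$*$ limit of $D_n(y_n',\cdot)$. Since the monomial is arbitrary, $D^0\,\partial_ka(y',\cdot)=0$ almost everywhere for $k=1,2$. By $(C.3)$, the additive function $D^0$ vanishes on a slab $\{x_1\in I\}$ and on a slab $\{x_2\in I'\}$. All its components are therefore constant, and $D^0=0$. This proves (a).

*Proof of (b) and (c).* In (5.7) we may replace $\Psi_n$ by $\Psi|_{x_\ell=u}$. The function $\int K_{u_n}D_n\,dx_\ell$ equals $\alpha_n$ plus the other centred components of $D_n$, and these tend weakly to zero by (a). This gives (5.7).

Choose $k\in\{1,2\}\setminus\{\ell\}$ and a monomial $b$, and put

$$\beta_*(y)=\int\{b\,x_k(1-x_k)\,W\partial_ka\}|_{x_\ell=u}\,d\mathbf x_{-\ell}.$$

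Apply (5.7) in (5.6). The term in $\partial_k(\cdots)$ integrates to zero over $x_k$. With (5.8), this leaves

$$[\alpha_n\beta_*]_{y_1}^{y_2}-\int_J\alpha_n\beta_*'\,dy=O\big(M_n^{-1}|J|^{1/2}\big)+o(1).$$

By $(C.3)$, for each $y$ some monomial makes $\beta_*$ non-zero near $y$. So $(\alpha_n)$ is asymptotically equicontinuous, which gives (b). If $M_n\to\infty$, then $(\alpha\beta_*)'=\alpha\beta_*'$ in the limit, so $\alpha$ is constant. As $|\alpha|\lesssim\bar\tau^{1/2}$ and $\inf\bar\tau=0$, it vanishes. $\square$

#### 5.2.3. Proof of Proposition 5.1

Suppose that the claim fails. Then, along a sequence of $B$-admissible functions, $M_n:=\sup|\Delta_n|/(\epsilon\tau^{1/2})\to\infty$. Since $|\Delta_n|\le B\tau$, each $M_n$ is finite and the sample sizes tend to infinity. Choose $y_n$ at which at least half of the supremum is attained. Then $B\tau(y_n)^{1/2}\ge M_n\epsilon/2$, so Lemma 5.3 applies, and $1/2\le\|D_n(0,\cdot)\|_\infty\le1$.

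Let $\bar D_{n,\ell}(x_\ell)=\int D_n(0,\mathbf x)\,d\mathbf x_{-\ell}$. Its Hölder norm is at most $B/(M_n\epsilon)=o(h^{-s})$. By Taylor's formula, $\bar D_{n,\ell}(u)-\int K_u\bar D_{n,\ell}\to0$ uniformly in $u$. Lemma 5.3(c), applied at the maximizing grid points, gives $\max_{\mathcal U_n}|\bar D_{n,\ell}|\to0$ along a subsequence. The standard interpolation inequality

$$\|\Psi'\|_\infty\lesssim h^{-1}\|\Psi\|_\infty+h^{s-1}\|\Psi\|_{\text{Hölder}(s)}\tag{5.9}$$

shows that $\bar D_{n,\ell}$ varies by $O(1/\log n)$ between grid points. Hence $\|\bar D_{n,\ell}\|_\infty\to0$ for every $\ell$. By additivity,

$$D_n(0,\mathbf x)=\sum_\ell\bar D_{n,\ell}(x_\ell)-(d-1)\int\bar D_{n,1}\to0$$

uniformly, a contradiction. $\square$

### 5.3. Proof of Theorem 3.3

**Upper bound part**

Put $V_u(g)^2=h\,\mathbb E\{K_u(X_1)^2S_g(F)^2/f(\mathbf X)^2\}$, where $F$ is the true distribution function.

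**Lemma 5.4.** *Let $\lambda\ge\lambda_0(L)$. With probability tending to one uniformly over $\mathcal P_L$, we have $F\in\mathcal S_n$, and $|\hat V_u(g,F)-V_u(g)|\le\kappa_n|g|_1$ for all $g\in\mathcal G_n$ and $u\in\mathcal U_n\cap\mathcal C$.*

PROOF. By (5.4), only (4.1) and the last bound need proof. Take $|g|_1=1$. With $f$ in place of $\hat f$, $R_u(g,F)$ is a mean of independent centred variables of size $O(1/h)$ and variance at most $V_u(g)^2/h+O(1)$. By (2.3), using $\hat f$ costs $O(\epsilon/\log n)$.

Apply Inequality A.1 with $x=(1+\kappa_n^2)|\log h|$, at all grid points $u$ and all $g$ in a $(1/\log n)$-net of the unit sphere that contains the generators. The number of pairs is at most $h^{-1}\exp\{O(\sqrt{\log n}\log\log n)\}=o(e^x)$. So, with probability tending to one,

$$|R_u(g,F)|\le r_n\{V_u(g)+O(\kappa_n^2)\}$$

for all these pairs. The same inequality gives $\hat V_u(g,F)^2-V_u(g)^2=O(\epsilon)$ for them. Now $R_u$ is linear in $g$, and $V_u$ and $\hat V_u$ are seminorms. Leaving the net therefore changes $R_u/r_n$, $V_u$ and $\hat V_u$ by $O(1/\log n)$. All the error terms are $o(\kappa_n)$. $\square$

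Lemma 5.4 gives $|\hat\eta-\eta_{F_n}|\le\hat r$. To bound $\hat r$, fix any sequence of samples in the events of Lemmas 5.1 and 5.4. Take any $\tilde F_n,\tilde F_n'\in\mathcal S_n$ and $u_n\in\mathcal C$. Put $\Delta_n=\tilde F_n-\tilde F_n'$ and $\alpha_n(t)=\eta_{\Delta_n}(t,u_n)/r_n$. We must show that

$$\limsup\|\alpha_n\|_\infty\le2\sigma.\tag{5.10}$$

*Passage to the limit.* By (5.4) and Proposition 5.1, $|\Delta_n|\lesssim\epsilon\tau^{1/2}$, and $r_n/\epsilon$ tends to a positive constant. By (5.9), we may move $u_n$ to $\mathcal U_n\cap\mathcal C$ at a cost of $O(1/\log n)$. Apply Lemma 5.3 with $y_n=0$, $M_n=1$ and $\ell=1$. Along a subsequence, $u_n\to u$ and $\alpha_n\to\alpha$. This convergence is uniform on $[0,1]$ because $|\alpha_n|\lesssim\tau^{1/2}$. The limiting coefficients are those of $(F,w)$. From now on they are evaluated at $x_1=u$.

Fix $g\in\bigcup_n\mathcal G_n$. By Lemma 5.1 and (5.3),

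$$R_{u_n}(g,\tilde F_n)-R_{u_n}(g,\tilde F_n')=\mathcal L_1(\phi_{u_n}g_1,\Delta_n)+\mathcal L_2(K_{u_n}g_2,\Delta_n)+o(\epsilon).$$

Integrate by parts in (2.4), so that no derivative falls on $\Delta_n$. In the terms without a factor $K_{u_n}$, the function multiplying $\Delta_n$ converges in $L_1$. These terms are $o(\epsilon)$ by Lemma 5.3(a). The others are given by (5.7). After division by $r_n$, the right side thus tends to $-\Lambda(g)$, where

$$\Lambda(g)=\iint\alpha(t)\big\{g_1W\dot F-\partial_t(g_2W\partial_2F)\big\}\,dt\,d\mathbf x_{-1}.$$

By (5.3), $S_g(\tilde F_n)$, $S_g(\tilde F_n')$ and $S_g(F_n)$ converge uniformly to $S_g:=S_g(F)$. By (2.1), the conditional law of $(Z,\delta)$ is weakly continuous in $\mathbf x$ and along $F_n\to F$. So (4.1) and Lemma 5.4 yield

$$|\Lambda(g)|\le2\|K\|_2\Big\{\int\frac{\mathbb E(S_g^2\mid\mathbf x)}{f(\mathbf x)}\,d\mathbf x_{-1}\Big\}^{1/2}.$$

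By the Riesz representation theorem, there is a function $\zeta(Z,\delta,\mathbf x_{-1})$ such that, for all these $g$,

$$\Lambda(g)=\int\mathbb E(S_g\zeta\mid\mathbf x)\,d\mathbf x_{-1},\qquad\int\mathbb E(\zeta^2\mid\mathbf x)f(\mathbf x)\,d\mathbf x_{-1}\le4\|K\|_2^2.\tag{5.11}$$

*Identification of $\zeta$.* We show that $\zeta$ is the score of $\alpha$ in the model with known $w$. Write $\zeta_j=\zeta(t,j,\mathbf x_{-1})$. Varying $g_0$ and then $g_1$ in (5.11) gives, for almost every $\mathbf x_{-1}$,

$$\mathbb E(\zeta\mid\mathbf x)=0,\qquad\mathbb E(\zeta\,\iota(t)\mid\mathbf x)=-W\alpha(t).\tag{5.12}$$

So $\alpha$ is locally absolutely continuous, and $\partial_t(W\alpha)=\zeta_1p+\zeta_0p_0$. For $g_2$, equations (5.11) and (5.12) give

$$\iint g_2\,\partial_2F\,W\dot\alpha=\iint g_2\,\partial_2F\,\zeta_1p+\iint\partial_2(g_2\dot F)\,W\alpha.$$

Integrate the last term by parts, using $\partial_2W=w_v\partial_2F$. Since $\partial_2F\ne0$ almost everywhere, we obtain

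$$\zeta_1p=W\dot\alpha+\dot Fw_v\alpha,\qquad\text{and then}\qquad\zeta_0p_0=w_t\alpha.$$

By (2.5) and (5.11), $\mathcal I_u(\alpha)\le4\|K\|_2^2$.

*Conclusion.* Integrate (5.12) over $\mathbf x_{-1}$ and apply the Cauchy–Schwarz inequality. This gives

$$\alpha(t)^2\lesssim\tau(t)\int\mathbb E\big(\zeta^2|\iota(t)|\mid\mathbf x\big)\,d\mathbf x_{-1},\tag{5.13}$$

which is $o(\tau(t))$ as $\tau(t)\to0$. Let $\vartheta_m$ be a cut-off function with values in $[0,1]$, equal to $0$ where $\tau\le1/m$ and to $1$ where $\tau\ge2/m$, with $|\dot\vartheta_m|\lesssim m$. Then $\int\dot\vartheta_m^2\alpha^2\to0$, so $\limsup_m\mathcal I_u(\vartheta_m\alpha)\le\mathcal I_u(\alpha)$. On functions with a fixed compact support, $\mathcal I_u$ is continuous for the Sobolev norm $H^1$. We may therefore mollify $\vartheta_m\alpha$. Definition (2.6) now gives

$$\|\alpha\|_\infty\le\sigma\,\mathcal I_u(\alpha)^{1/2}/\|K\|_2\le2\sigma.$$

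This proves (5.10), and hence (i). The score of any $\alpha\in C_c^\infty(0,1)$ also satisfies (5.12), so (5.13) shows that $\sigma<\infty$. Since $\mathcal I_u(\alpha)$ is finite for such $\alpha$, we also have $\sigma>0$.

**Lower bound part**

We use the random signs of Korostelev [12]. Take $c'\in(\sqrt c,1)$. By (2.6) and the continuity of $u\mapsto\mathcal I_u(\alpha)$, there are $\alpha\in C_c^\infty(0,1)$, a time $t_0$ and an interval $I\subset\mathcal C$ such that $\mathcal I_u(\alpha)\le1$ on $I$ and $\alpha(t_0)\|K\|_2\ge c'\sigma$. Place $N\asymp1/h$ disjoint intervals $(u_j-h,u_j+h)$ in $I$. Let $\mathcal N_n$ consist of the functions

$$F_\theta(t|\mathbf x)=F(t|\mathbf x)+b_n\alpha(t)\sum_{j=1}^N\theta_jK\Big(\frac{x_1-u_j}h\Big),\qquad\theta\in\{-1,1\}^N,\quad b_n=\frac{c'r_n}{\|K\|_2}.$$

We have $b_n=O(h^s)$, $\alpha$ has compact support and $w$ is $C^2$. Hence $(F_\theta,w,f)\in\mathcal P_{L'}$ for some $L'$ and all large $n$. Moreover, $\eta_{F_\theta}(t_0,u_j)-\eta_F(t_0,u_j)$ has sign $\theta_j$ and absolute value at least $c'^2\sigma r_n>c\sigma r_n$. So an estimator with error at most $c\sigma r_n$ recovers all the signs.

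Let $\Gamma_j^\pm$ be the likelihood ratio, with respect to $F$, of the observations in the $j$-th slab when $\theta_j=\pm1$. By $(E)$, the ratio for one such observation is

$$1\pm b_nK\big((X_1-u_j)/h\big)\zeta+O(b_n^2),$$

where $\zeta$ is the score of $\alpha$, which is bounded. This ratio has conditional mean one. Under $F$, the variable $\log\Gamma_j^\pm$ therefore has variance $O(\log n)$, and its mean is at least

$$-\tfrac12nhb_n^2\|K\|_2^2(1+o(1))=-(c'^2+o(1))|\log h|.$$

By Chebyshev's inequality, $\min\{\Gamma_j^+,\Gamma_j^-\}\ge h^{c'}$ with probability tending to one, uniformly in $j$. By Markov's inequality, with probability tending to one, this event has conditional probability at least $1/2$ given the design for at least half of the indices $j$. For those $j$, the conditional Bayes error in guessing $\theta_j$ is at least $h^{c'}/4$.

Take the signs independent and uniform. Given the design, the slabs are then independent. The probability of recovering all the signs is thus at most $(1-h^{c'}/4)^{N/2}+o(1)\to0$. This proves (ii). $\square$

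Finally, apply (ii) with $c=1/2$, $f=1$, $F=t+\tau(t)(x_1+x_2)/8$, and $C$ uniform on $(0,2)$ and independent of $(Y,\mathbf X)$. Since $|\eta_{\check F}-\eta_{F_\theta}|\le\|K\|_1\|\check F-F_\theta\|_\infty$ on $[0,1]\times\mathcal C$, this gives the lower bound of Theorem 3.2. $\square$

## Appendix

We use Bernstein's inequality and its moment form; see [3, Chapter 2].

INEQUALITY A.1. Let $\bar\xi$ be the mean of $n$ independent centred variables, each bounded by $M$ and with variance at most $v$. For all $x>0$ and $q\ge1$,

$$\mathbb P\Big(|\bar\xi|>\sqrt{\frac{2vx}n}+\frac{Mx}n\Big)\le2e^{-x},\qquad\|\bar\xi\|_q\le A_0\Big(\sqrt{\frac{vq}n}+\frac{Mq}n\Big),$$

where $A_0$ is an absolute constant.
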